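# Image Reconstruction from Noisy Fourier Phase: Optimal Error, Measurement Number and the Role of Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of an image with $d$ pixels from the phase of its noisy discrete Fourier transform. We prove that, in two or more dimensions, discarding the Fourier magnitude costs only a constant factor in mean squared error. For every centered stationary image of finite variance generated by an i.i.d. field, and at every noise level, $(2+\varepsilon)d$ phases give an error that is asymptotically at most $C_\varepsilon$ times the error of the Wiener filter applied to the complete data. The constant does not depend on the image model or on the noise level. For white Gaussian images the bound is non-asymptotic. The conclusion fails with $(2-\varepsilon)d$ phases. It also fails for one-dimensional signals at every fixed oversampling ratio, where noise of variance $\sigma^2$ forces a mean squared error of order at least $\sigma$.

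## 1 Introduction

Oppenheim and Lim [17] observed that an image remains recognizable when only the phase of its Fourier transform is kept. Hayes, Lim and Oppenheim [10] and Hayes [9] proved that the exact phase determines almost every finitely supported signal up to a positive factor. Linear and iterative reconstruction algorithms were developed in [10, 14, 20].

These results do not say whether the reconstruction survives noise, and the early evidence was discouraging. In the experiments of Espy and Lim [6], the error increased with the length of the sequence, and coding the phase alone was considerably less efficient than coding both phase and magnitude.

More recently, Chen and Ng [4] characterized uniqueness for a general measurement matrix by the rank of a *discriminant matrix*. They showed that $2d-1$ phases are necessary and sufficient for almost all signals in $\mathbb C^d$, and they asked for an extension of their framework to noisy measurements. Stability is known for i.i.d. Gaussian measurement matrices [5, 12], but those proofs do not apply to the Fourier matrix.

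Our aim is to determine how much accuracy is lost by discarding the Fourier magnitude. We observe
$$\mathbf z=\operatorname{sgn}(\mathbf{Ax}+\sigma\mathbf w),\tag{1.1}$$
where $\mathbf A\in\mathbb C^{m\times d}$ is an oversampled Fourier matrix and $\mathbf w$ is Gaussian noise. Suppose that the image is stationary with spectral density $S$. The Wiener filter, which is given both $S$ and the complete data $\mathbf{Ax}+\sigma\mathbf w$, has an error per pixel of order $\int\min\{S,\sigma^2\}$. We show the following.

- In two or more dimensions, $m=(2+\varepsilon)d$ phases suffice to achieve
$$\limsup_{d\to\infty}\frac1d\,\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2\le C_\varepsilon\int\min\{S,\sigma^2\}.$$
This is our main result (Theorem 4). The image need not be Gaussian, its spectral density is arbitrary, and the estimator is not given $S$.
- For white Gaussian images, the error per pixel is $O(\sigma^2+1/d)$ at every size and noise level (Theorem 3).
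- The order $\sigma^2$ is unattainable when $m\le(2-\varepsilon)d$ (Theorem 5). In one dimension it is unattainable at every fixed oversampling ratio (Theorem 6).

Section 2 bounds the error in terms of a noisy discriminant matrix and estimates its spectrum. Sections 3 and 4 treat white and stationary images, and Section 5 proves the lower bounds. Section 6 discusses earlier work, and Section 7 concludes.

### 1.1 Preliminaries and notations

We write $\mathbf i=\sqrt{-1}$, $e(u)=e^{2\pi\mathbf iu}$, $\langle u\rangle=(1+|u|^2)^{1/2}$ and $\operatorname{sgn}(u)=u/|u|$. The entrywise product is $\odot$. A *standard* Gaussian vector has independent circular complex entries of variance one. The noise $\mathbf w$ is standard and independent of $\mathbf x$. Transposes, traces and the symbol $\operatorname{Cov}$ refer to the identification $\mathbb C^d=\mathbb R^{2d}$, while $*$ is the complex adjoint. The Schatten norms are $\|\cdot\|_{S_p}$.

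A $D$-dimensional signal is indexed by $B=\{0,\dots,N-1\}^D$, so $d=N^D$. Given oversampling ratios $r_1,\dots,r_D\ge1$, let $M_i=\lceil r_iN\rceil$, $\Gamma=\prod_i\mathbb Z/M_i\mathbb Z$ and $m=|\Gamma|$. The Fourier measurement matrix is
$$(\mathbf{Ax})_{\mathbf j}=d^{-1/2}\sum_{\mathbf k\in B}x_{\mathbf k}\,e\Big(\sum_i j_ik_i/M_i\Big),\qquad\mathbf j\in\Gamma.\tag{1.2}$$
Its rows have unit norm, and $\mathbf A^*\mathbf A=(m/d)\mathbf I$. In Sections 2–4 we assume
$$D\ge2,\qquad r_1\ge2,\qquad r_2>1.\tag{1.3}$$
The choice $(2,1+\varepsilon/2,1,\dots,1)$ gives $m/d\to2+\varepsilon$. Positive constants $C,c$ depend only on $r_1,r_2$ and their subscripts.

We use three known inequalities.

**(F1)** (Brascamp–Lieb [2].) If a probability density $e^{-V}$ on $\mathbb R^n$ has $V\in C^2$ and $\nabla^2V\succeq\mathbf P\succ0$, then its covariance is at most $\mathbf P^{-1}$.

**(F2)** (Noncommutative Khintchine [15].) For $p\ge2$, a standard Gaussian vector $(g_a)$ and matrices $\mathbf Y_a$ of equal size,
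$$\mathbb E\Big\|\sum_a g_a\mathbf Y_a\Big\|_{S_p}^p\le C_p\big(\|\mathbf Y_{\rm row}\|_{S_p}^p+\|\mathbf Y_{\rm col}\|_{S_p}^p\big).$$
Here $\mathbf Y_{\rm row}$ and $\mathbf Y_{\rm col}$ are the block row and block column formed by the $\mathbf Y_a$.

**(F3)** (Pinsker's inequality for Gaussians.) Shifting a standard Gaussian law by $\mathbf v$ changes it by at most $C\|\mathbf v\|$ in total variation. Perturbing its covariance or inverse covariance by $\mathbf E$, with $\|\mathbf E\|_{S_2}$ small, changes it by at most $C\|\mathbf E\|_{S_2}$.

## 2 Discriminant matrices under noise

### 2.1 General measurement matrix

For any $\mathbf A\in\mathbb C^{m\times d}$ and data (1.1), define real-linear maps by
$$\mathcal E\mathbf h=\Im(\bar{\mathbf z}\odot\mathbf{Ah}),\qquad\mathbf Q=\sigma^2\mathbf I+\mathcal E^\top\mathcal E.$$
When $\sigma=0$ and no measurement vanishes, $\mathcal E$ is a discriminant matrix of [4], and uniqueness means $\ker\mathcal E=\mathbb R\mathbf x$. Under noise, its spectrum takes the place of its rank.

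**Theorem 1.** *Let $\mathbf A$ be arbitrary, let $\mathbf x$ be standard Gaussian, and let $\sigma>0$. Then $\operatorname{Cov}(\mathbf x\mid\mathbf z)\preceq\frac{\sigma^2}2\mathbf Q^{-1}$.*

*Proof.* Given $(\mathbf{Ax})_j=v$, the density of $z_j$ on the unit circle is
$$\frac1{\pi\sigma^2}\,e^{-(\Im\bar z_jv)^2/\sigma^2}\int_0^\infty u\,e^{-(u-\Re\bar z_jv)^2/\sigma^2}\,du.\tag{2.1}$$
The integral is a convolution of log-concave functions, so it is log-concave in $\Re\bar z_jv$. The posterior density is therefore $e^{-V}$, where $V(\mathbf x)-\|\mathbf x\|^2-\sigma^{-2}\|\mathcal E\mathbf x\|^2$ is smooth and convex. Apply (F1). ∎

### 2.2 Fourier measurement matrix

The next theorem is the central estimate of the paper.

**Theorem 2.** *Let $D=2$, assume (1.3), and let $\mathbf x$ be standard Gaussian. Let $\mathcal N(\tau)$ be the number of eigenvalues of $\mathbf Q$ that are at most $\tau^2$. Then*
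$$\mathbb E\,\mathcal N(\tau)\le C(1+d\tau^3)\qquad\text{for all }\sigma\ge0,\ \tau>0.$$

We view the transform of $\mathbf h\in\mathbb C^B$ as a family of lines,
$$H_j(t)=N^{-1}\sum_{\mathbf k\in B}h_{\mathbf k}\,e(k_1t/N+k_2j/M_2),\qquad j\in\mathbb Z.$$
The entries of $\mathbf{Ah}$ are the values on the *grid* $t\in(N/M_1)\mathbb Z$. Let $F$ be the transform of $\mathbf x$, and put $R=\Im(\bar FH)$ for real $t$.

The plan is as follows. If $R$ is small, then on most lines $H$ is locally a polynomial multiple of $F$ (Lemmas 1 and 2). Oversampling across the lines extends this to the remaining lines, so that $H\approx\lambda F$ with $\lambda$ slowly varying in $t$ (Lemmas 3 and 4). Finally, unless $\lambda$ consists of very low frequencies, multiplication by $\lambda$ moves a detectable part of the image out of $B$ (Lemma 5).

For a periodic family $U$ we write $\|U\|^2=(NM_2)^{-1}\sum_{j=0}^{M_2-1}\int_0^N|U_j|^2$. Thus $\|H\|^2=\|\mathbf h\|^2/d$. If the frequencies $k_1$ of $U$ lie among $2N$ consecutive integers, then $\|U\|^2$ is also the mean of $|U|^2$ over the grid, because $M_1\ge2N$. This applies to $R$.

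Since $\mathcal N$ is increasing and at most $2d$, it suffices to treat $N^{-2/3}\le\tau\le c$ for a small constant $c$. Define $\ell$, $q$ and $\theta$ by
$$q=200,\qquad\tau=\ell^{-q},\qquad\theta=\ell^{-300}.$$
Then $\theta^2=\tau^3$ and $\ell\le N^{1/300}$, and $\ell$ exceeds any prescribed constant. An event holds *with overwhelming probability* if it fails with probability at most $C_n\ell^{-n}$ for every $n$.

For $s\in\mathbb Z$, put $\|h\|_s^2=\int_{\mathbb R}\langle t-s\rangle^{-2}|h(t)|^2dt$. If $h$ is a combination of $e(kt/N)$ with $0\le k<2N$, then
$$|h(\zeta)|+|h'(\zeta)|\le C\langle\zeta-s\rangle\|h\|_s\qquad(\Im\zeta\ge0).\tag{2.2}$$
For real $\zeta$, this follows by Cauchy–Schwarz from $h=h*\varphi$, where $\varphi$ is a fixed Schwartz function with $\hat\varphi=1$ on $[0,2]$. The maximum principle, applied after division by $\zeta-s+\mathbf i$, gives the general case.

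Let $\mathcal P$ be the span of $e(kt/N)$, $0\le k<N$. For $f\in\mathcal P$ put
$$f^\#(\zeta)=e\big((N-1)\zeta/N\big)\overline{f(\bar\zeta)}\in\mathcal P,\qquad\vec f=(f,f^\#).$$
Fix $s$. Let $I=[s-\ell^2,s+\ell^2]$, let $\Delta$ be the closed disc of radius $\ell^3$ about $s$, and let $\Delta_+$ be its closed upper half. We call $f$ *tame* if $\|f\|_s\le\ell$ and $|\vec f|+|\vec f\,'|\le\ell$ on $\Delta_+$. A tame $f$ is *good* if $|\vec f|\ge\ell^{-12}$ on $\Delta_+$, and *bad* otherwise.

**Lemma 1.** *Let $f$ be good and $h\in\mathcal P$. There is an algebraic polynomial $p$ of degree less than $q$ with $|p(t)|\le C\ell^{15}\langle t-s\rangle^q\|h\|_s$ on $\mathbb R$ and*
$$\|h-pf\|_{L^2(I)}\le C\ell^{45}\big(\|\Im(\bar fh)\|_s+\tau\|h\|_s\big).$$

*Proof.* Put
$$u=\frac{h\bar f+h^\#\overline{f^\#}}{|\vec f|^2},\qquad\rho=f^\#h-fh^\#.$$
On $\mathbb R$ we have $|\rho|=2|\Im(\bar fh)|$. Direct calculation gives
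$$h-uf=\frac{\overline{f^\#}\rho}{|\vec f|^2},\qquad\bar\partial u=\frac{\overline{(f'f^\#-f\,f^{\#\prime})}\,\rho}{|\vec f|^4},\qquad u(\bar\zeta)=\overline{u(\zeta)}.$$
The zero set of $\vec f$ is symmetric about $\mathbb R$, so $u$ is smooth on $\Delta$. By (2.2) and symmetry,
$$U:=\sup_\Delta|u|\le C\ell^{15}\|h\|_s,\qquad\sup_\Delta|\bar\partial u|\le C\ell^{40}\|\rho\|_s.$$

The Cauchy–Pompeiu formula writes $u$ as a boundary integral plus an area integral. The area integral is at most $2\ell^3\sup_\Delta|\bar\partial u|$ in modulus. The boundary integral is a series $\sum_n u_n(\zeta-s)^n$ with $|u_n|\le U\ell^{-3n}$. Let $p$ consist of its terms with $n<q$. Then $p$ obeys the stated bound, and on $I$,
$$|u-p|\le C\ell^{43}\|\rho\|_s+2\tau U.$$
On $I$ we also have $|f|\le\ell$ and $|h-uf|\le C\ell^{14}\|\rho\|_s$. Since $I$ has length $2\ell^2$, the claim follows. ∎

**Lemma 2.** *Each $F_j$ is tame with overwhelming probability. For fixed $\nu$, the probability that at least $\nu$ of the lines $F_j$, $|j|\le\ell$, are bad is at most $C_\nu\ell^{-\nu}$.*

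*Proof.* The variances of $F_j(\zeta)$ and $F_j^\#(\zeta)$ are bounded for $\Im\zeta\ge-1$. The mean value inequality and Cauchy's estimate give
$$\mathbb E\sup_{\Delta_+}\big(|\vec F_j|+|\vec F_j'|\big)^p\le C_p\ell^6.$$
Also $\mathbb E\|F_j\|_s^p\le C_p$. Markov's inequality proves the first claim. We prove the second in two steps.

*Step 1.* Let $g$ have the law of $F_0$, and let $f=f_0+\alpha g$ with $f_0\in\mathcal P$ deterministic and $\alpha>0$. We claim that
$$\mathbb P(f\text{ is bad})\le C_\alpha\ell^{-2}.\tag{2.3}$$
If $f$ is bad, then $|\vec f(\zeta)|<\ell^{-12}$ at some $\zeta\in\Delta_+$, and $|\vec f\,'|\le\ell$ on $\Delta_+$.

If $\Im\zeta\le\ell^{-7}$, then $|f|\le3\ell^{-6}$ at a point of a fixed $\ell^{-7}$-net of $\Delta\cap\mathbb R$. This has probability at most $C_\alpha\ell^{10}\ell^{-12}$.

Otherwise $|\vec f|\le2\ell^{-12}$ at a point of a fixed $\ell^{-13}$-net of $\Delta_+\cap\{\Im\zeta\ge\ell^{-7}\}$, which has at most $C\ell^{32}$ points. At height $y$, the circular Gaussian vector $(g,\overline{g^\#})$ has covariance determinant $a^2-b^2$, where
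$$a=\frac1N\sum_{k<N}e^{-4\pi ky/N}\ge\frac c{1+y},\qquad\frac ab=\frac1N\sum_{k<N}\cosh\frac{2\pi y(N-1-2k)}N\ge1+y^2.$$
For $\ell^{-7}\le y\le\ell^3$ the determinant is thus at least $c\ell^{-14}$. The second case has probability at most $C_\alpha\ell^{32}\ell^{14}\ell^{-48}$. This proves (2.3).

*Step 2.* Fix distinct $j_1,\dots,j_\nu\in[-\ell,\ell]$ and put $\xi_i=e(j_i/M_2)$. We show that the Gram matrix of the vectors $N^{-1/2}(\xi_i^n)_{0\le n<N}$ is at least $c_\nu\mathbf I$. Given $i$, let $N'=\lceil N/2\rceil$ and $n_l=\lfloor N/(2\nu|j_i-j_l|)\rfloor$, and consider
$$\frac1{N'}\sum_{n<N'}(\xi/\xi_i)^n\ \prod_{l\ne i}\frac{(\xi/\xi_l)^{n_l}-1}{(\xi_i/\xi_l)^{n_l}-1}.$$
This polynomial in $\xi$ has degree less than $N$, equals $1$ at $\xi_i$, and vanishes at the other $\xi_l$. The denominators have modulus at least $c_\nu$, so its coefficient vector has norm at most $C_\nu N^{-1/2}$. We obtain a biorthogonal system of norm at most $C_\nu$, which proves the bound on the Gram matrix.

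It follows that, in law, $F_{j_i}=f_i+\sqrt{c_\nu}\,g_i$, where the $g_i$ are independent copies of $F_0$ that are independent of $(f_i)$. Conditioning on $(f_i)$ and using (2.3), all $\nu$ lines are bad with probability at most $C_\nu\ell^{-2\nu}$. There are at most $(2\ell+1)^\nu$ choices of the lines. ∎

Put $\epsilon_j=M_2(e(j/M_2)-1)$, so that $|\epsilon_j|\le2\pi|j|$.

**Lemma 3.** *With overwhelming probability, all families $(P_j)_{|j|\le\ell}$ of polynomials of degree less than $q$ satisfy*
$$\Big\|\sum_jP_j(F_j-F_0)\Big\|_{L^2(I)}\le4\Big\|\sum_j\epsilon_jP_jF_j\Big\|_{L^2(I)}.$$

*Proof.* Write $F_j=\sum_{n<N}e(jn/M_2)Z_n$, where $Z_n(t)=N^{-1}\sum_kx_{k,n}e(kt/N)$. For a family $\phi=(\phi_n)_{n<N}$ of polynomials of degree less than $q$, put
$$Y_\phi=\sum_n\phi_nZ_n,\qquad[\phi]^2=\mathbb E\|Y_\phi\|_{L^2(I)}^2=\frac1N\int_I\sum_n|\phi_n|^2.$$
By Cauchy–Schwarz, Parseval's identity and the equivalence of norms on polynomials of bounded degree,
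$$\|Y_\phi\|_{L^2(I)}^2\le\frac{\|\mathbf x\|^2}N\sup_I\sum_n|\phi_n|^2\le C\ell^{-2}[\phi]^2\|\mathbf x\|^2.$$
Gaussian concentration shows that $\|Y_\phi\|_{L^2(I)}$ is within $[\phi]/10$ of $[\phi]$, except with probability $2e^{-c\ell^2}$. The unit sphere of a fixed subspace of dimension $C\ell$ has a $1/10$-net of size $e^{C\ell}$. Hence, with overwhelming probability, $\frac12[\phi]\le\|Y_\phi\|_{L^2(I)}\le2[\phi]$ on the whole subspace.

Now let $\phi_n=\sum_jP_je(jn/M_2)$. The two sums in the lemma are the values of $Y$ at the families $(\phi_n-\phi_0)$ and $(M_2(\phi_{n+1}-\phi_n))$. Each ranges over a fixed subspace of dimension at most $C\ell$. It remains to note that, pointwise,
$$\sum_{n<N}|\phi_n-\phi_0|^2\le N^2\sum_{n<N}|\phi_{n+1}-\phi_n|^2.\qquad∎$$

Let $\mathcal L$ be the space of multipliers
$$\lambda_j(t)=\sum_{\mathbf k}\hat\lambda_{\mathbf k}\,e(k_1t/N+k_2j/M_2),\qquad|k_1|\le N/\ell,\quad-M_2/2<k_2\le M_2/2.$$

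**Lemma 4.** *There is a random subspace $\mathcal V_1\subset\mathbb C^B$, of expected codimension at most $Cd\tau^3$, on which*
$$\min_{\lambda\in\mathcal L}\|H-\lambda F\|\le C\ell^{45}\big(\|R\|+\tau\|H\|\big).$$

*Proof.* A *site* is a pair of integers $(s,j_0)$ with $0\le s<N$ and $0\le j_0<M_2$. Call it *regular* if, at $s$, all lines within distance $\ell$ of $j_0$ are tame, fewer than $\nu=802$ of them are bad, and the conclusion of Lemma 3 holds around the line $j_0$. The law of $F$ is invariant under shifts of $j$. By Lemmas 2 and 3, a site is therefore irregular with probability at most $C\ell^{-802}$.

At each irregular site, we require $H_{j_0}$ to vanish on a $\tau$-net of $I$. This takes at most $C\ell^{202}$ linear conditions. These conditions define $\mathcal V_1$, whose expected codimension is at most $Cd\ell^{-600}=Cd\tau^3$. Fix $\mathbf h\in\mathcal V_1$ and put
$$\mathcal M_{s,j_0}=\sum_{j\in\mathbb Z}\langle j-j_0\rangle^{-2}\big(\|R_j\|_s+\tau\|H_j\|_s\big).$$

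*Step 1.* We find, at every site, a polynomial $p=p_{s,j_0}$ such that
$$\|H_{j_0}-pF_{j_0}\|_{L^2(I)}\le C\ell^{45}\mathcal M_{s,j_0},\tag{2.4}$$
$$|(H_{j_0}-pF_{j_0})(t)|\le C\ell^{q+16}\langle t-s\rangle^{q+1}\mathcal M_{s,j_0}\qquad(t\in\mathbb R).\tag{2.5}$$
At an irregular site, $p=0$ works by (2.2). Consider a regular site, and take $j_0=0$ to simplify notation. The line $F_0$ itself may be bad.

Since $r_2>1$, we can fix a smooth periodic function $b(\omega)=\sum_jb_je(j\omega)$ that vanishes on $[0,1/r_2]$ and has $b_0=1$. Let $\mathcal J$ be the set of indices $i$ of bad lines with $0<|i|\le\ell$, and put
$$a_j=b_j\prod_{i\in\mathcal J}(1-j/i).$$
Then $a_0=1$, $a_j=0$ on $\mathcal J$, and $|a_j|\le C_n\langle j\rangle^{-n}$ for every $n$, uniformly in $\mathcal J$. The function $\sum_ja_je(j\omega)$ is a combination of derivatives of $b$, so it vanishes at $\omega=n/M_2$ for $0\le n\le N$. Consequently
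$$\sum_{j\in\mathbb Z}a_jH_j=0,\qquad\sum_{j\in\mathbb Z}\epsilon_ja_jH_j=0.$$

For the good lines with $0<|j|\le\ell$, take $p_j$ from Lemma 1. Set all other $p_j$ to zero, and let $E_j=a_j(H_j-p_jF_j)$. Lemma 1, together with the decay of $a_j$ for $|j|>\ell$, gives
$$\sum_{j\ne0}(1+|\epsilon_j|)\|E_j\|_{L^2(I)}\le C\ell^{45}\mathcal M_{s,0}.$$
Put $P_j=a_jp_j$ and $p=-\sum_jP_j$. Since $\epsilon_0=0$, the two identities above become
$$H_0-pF_0=-\sum_{j\ne0}E_j-\sum_jP_j(F_j-F_0),\qquad\sum_j\epsilon_jP_jF_j=-\sum_{j\ne0}\epsilon_jE_j.$$
Now (2.4) follows from Lemma 3. The bound (2.5) follows from the bounds on the $p_j$, from (2.2), and from $\|F_0\|_s\le\ell$.

*Step 2.* Let $\kappa(t)=\ell^{-1}\varphi(t/\ell)$, where $\hat\varphi$ is smooth, supported in $[-1,1]$, and equal to $1$ at $0$. Poisson summation gives $\sum_{s\in\mathbb Z}\kappa(t-s)=1$. Extend the polynomials by $p_{s+N,j}(t)=p_{s,j}(t-N)$ and put
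$$\lambda_j(t)=\sum_{s\in\mathbb Z}\kappa(t-s)\,p_{s,j}(t).$$
This is the periodization of a Schwartz function with spectrum in $[-1/\ell,1/\ell]$, so $\lambda\in\mathcal L$.

For $|u|\ge\ell^2$ we have $|\kappa(u)|\le C_n|u|^{-n}$ for every $n$. Using Cauchy–Schwarz, then (2.4) on $I$ and (2.5) outside $I$, we get
$$\int_0^N|H_j-\lambda_jF_j|^2\le C\sum_{s=0}^{N-1}\int_{\mathbb R}|\kappa(t-s)|\,|H_j-p_{s,j}F_j|^2dt\le C\ell^{90}\sum_{s=0}^{N-1}\mathcal M_{s,j}^2.$$
The mean of $\mathcal M_{s,j}^2$ over all sites is at most $C(\|R\|+\tau\|H\|)^2$. ∎

Let $\Lambda$ be the set of frequencies of $\mathcal L$ with $|\mathbf k|_\infty\ge\theta N$. We regard $B$ and $\Lambda$ as subsets of $\Gamma$.

**Lemma 5.** *Within the space of multipliers with frequencies in $\Lambda$, there is a random subspace $\mathcal L_1$ of expected codimension at most $Cd\tau^3$ such that*
$$\|\lambda\|\le C\theta^{-1/2}\|H-\lambda F\|\qquad\text{for all }\lambda\in\mathcal L_1,\ \mathbf h\in\mathbb C^B.$$

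*Proof.* Let $\mu_{\mathbf k}=d^{-1}|\{\mathbf a\in B:\mathbf a+\mathbf k\notin B\}|$. In $\mathbb Z/M\mathbb Z$, a shift by $k$ with $|k|\le M/2$ moves $\min\{|k|,N,M-N\}$ points out of an interval of length $N$. Hence $\mu_{\mathbf k}\ge c|\mathbf k|_\infty/N\ge c\theta$ on $\Lambda$, and
$$\gamma:=\frac1d\sum_{\mathbf k\in\Lambda}\frac1{\mu_{\mathbf k}}\le\frac CN\sum_{\mathbf k\in\Lambda}\langle k_1\rangle^{-1/2}\langle k_2\rangle^{-1/2}\le C\ell^{-1/2}.$$

For $\mathbf a\in B$, define $\mathbf T_{\mathbf a}:\mathbb C^\Lambda\to\mathbb C^{\Gamma\setminus B}$ on basis vectors. It sends $\delta_{\mathbf k}$ to $(d\mu_{\mathbf k})^{-1/2}\delta_{\mathbf a+\mathbf k}$ if $\mathbf a+\mathbf k\notin B$, and to zero otherwise. Then
$$\sum_{\mathbf a}\mathbf T_{\mathbf a}^*\mathbf T_{\mathbf a}=\mathbf I,\qquad\sum_{\mathbf a}\mathbf T_{\mathbf a}\mathbf T_{\mathbf a}^*\preceq\gamma\mathbf I.\tag{2.6}$$
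Let $\mathbf T=\mathbf T(\mathbf x)=\sum_{\mathbf a}x_{\mathbf a}\mathbf T_{\mathbf a}$ and $\mathbf v=(\mu_{\mathbf k}^{1/2}\hat\lambda_{\mathbf k})$. The vector $\mathbf{Tv}$ lists the Fourier coefficients of $\lambda F$ outside $B$, where $H$ has none. Thus $\|\mathbf{Tv}\|\le\|H-\lambda F\|$.

We define $\mathcal L_1$ by requiring $\mathbf v$ to be orthogonal to the eigenvectors of $\mathbf T^*\mathbf T$ with eigenvalue below $1/2$. The stated inequality then holds, and it remains to count these eigenvalues.

Let $\mathbf x'$ be an independent copy of $\mathbf x$, and let $\mathbf x^\pm=(\mathbf x\pm\mathbf x')/\sqrt2$. These two vectors are again independent and standard, and
$$\mathbf T(\mathbf x)^*\mathbf T(\mathbf x)-\mathbf T(\mathbf x')^*\mathbf T(\mathbf x')=\mathbf T(\mathbf x^+)^*\mathbf T(\mathbf x^-)+\mathbf T(\mathbf x^-)^*\mathbf T(\mathbf x^+).$$
By Jensen's inequality,
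$$\mathbb E\|\mathbf T^*\mathbf T-\mathbf I\|_{S_p}^p\le2^p\,\mathbb E\|\mathbf T(\mathbf x)^*\mathbf T(\mathbf x')\|_{S_p}^p.$$
Applying (F2) twice bounds the right side by $C_p\sum_{i=1}^4\|\mathbf Y_i\|_{S_p}^p$. The four matrices $\mathbf Y_i$ have the same entries,
$$d^{-1}(\mu_{\mathbf k}\mu_{\mathbf k'})^{-1/2}\,\mathbb 1\{\mathbf a+\mathbf k=\mathbf b+\mathbf k'\notin B\}.$$
Their rows are indexed by $\mathbf k$, $(\mathbf a,\mathbf b,\mathbf k)$, $(\mathbf a,\mathbf k)$ and $(\mathbf b,\mathbf k)$ respectively, and their columns by the remaining indices.

Each satisfies $\|\mathbf Y_i\|_{S_2}^2\le d\gamma^2$. The first two have operator norm at most $\sqrt\gamma$, by (2.6). The third is block diagonal according to the value of $\mathbf a+\mathbf k=\mathbf b+\mathbf k'$, and the fourth according to the value of $\mathbf b-\mathbf k=\mathbf a-\mathbf k'$. Every block is entrywise dominated by the rank-one matrix $[d^{-1}(\mu_{\mathbf k}\mu_{\mathbf k'})^{-1/2}]$, whose norm is $\gamma\le\sqrt\gamma$. Therefore
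$$\mathbb E\|\mathbf T^*\mathbf T-\mathbf I\|_{S_p}^p\le C_p\,d\gamma^{p/2}\le C_p\,d\ell^{-p/4}.$$
With $p=2400$, the expected number of eigenvalues below $1/2$ is at most $Cd\tau^3$. ∎

*Proof of Theorem 2.* Let $\lambda\in\mathcal L$ minimize $\|H-\lambda F\|$. Almost surely the minimizer is unique and depends linearly on $\mathbf h$. Let $\mathcal V$ consist of those $\mathbf h\in\mathcal V_1$ for which:

- $\hat\lambda_{\mathbf k}=0$ whenever $|\mathbf k|_\infty<\theta N$, and $\lambda\in\mathcal L_1$;
- both $\lambda$ and $H$ vanish at every grid point where $|F|+|w|>\ell$.

The expected codimension of $\mathcal V$ is at most
$$Cd\tau^3+(2\theta N+1)^2+Cd\,e^{-\ell^2/4}\le C(1+d\tau^3).$$
On $\mathcal V$ we have $\|\lambda F\|\le\ell\|\lambda\|$, since both norms can be computed on the grid. Lemmas 4 and 5 give
$$\|H\|\le\|H-\lambda F\|+\ell\|\lambda\|\le C\ell^{196}\big(\|R\|+\ell^{-200}\|H\|\big).$$
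Hence $\|H\|\le C\ell^{196}\|R\|$.

At a grid point we have $\Im(\bar zF)=-\sigma\Im(\bar zw)$, and so
$$|R|=|\Re(\bar zF)\Im(\bar zH)-\Im(\bar zF)\Re(\bar zH)|\le|F|\,|\Im(\bar zH)|+\sigma|w|\,|H|.$$
Thus $d\|R\|^2\le\ell^2\,\mathbf h^\top\mathbf{Qh}$ on $\mathcal V$. For nonzero $\mathbf h\in\mathcal V$ we conclude that
$$\mathbf h^\top\mathbf{Qh}\ge c\,\ell^{-394}\|\mathbf h\|^2>\tau^2\|\mathbf h\|^2.$$
By the min–max principle, $\mathcal N(\tau)$ is at most the real codimension of $\mathcal V$. ∎

## 3 Reconstruction of white Gaussian images

For a standard Gaussian image, the optimal error per pixel from the complete data is $\sigma^2/(\sigma^2+m/d)$. The phase achieves the same order, up to an additive term $1/d$.

**Theorem 3.** *Let $D=2$, assume (1.3), and let $\mathbf x$ be standard Gaussian. For all $N$ and all $\sigma>0$,*
$$\frac1d\,\mathbb E\big\|\mathbb E[\mathbf x\mid\mathbf z]-\mathbf x\big\|^2\le C\Big(\sigma^2+\frac1d\Big).$$

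*Proof.* We have $\mathbf Q\succeq\sigma^2\mathbf I$ and $\mathcal N\le2d$. By Theorem 2,
$$\mathbb E\operatorname{tr}\mathbf Q^{-1}=\int_\sigma^\infty2\tau^{-3}\,\mathbb E\mathcal N(\tau)\,d\tau\le C(\sigma^{-2}+d).\tag{3.1}$$
Apply Theorem 1. ∎

To pass to other images, we need a local form of this result. Let $(G_{\mathbf n})_{\mathbf n\in\mathbb Z^2}$ be the stationary circular Gaussian field with
$$\mathbb E\,G_{\mathbf n}\overline{G_{\mathbf 0}}=K(\mathbf n):=\int_{[0,1]^2}e(n_1u_1/r_1+n_2u_2/r_2)\,d\mathbf u.$$

**Proposition 1.** *Let $\mathbf z^\infty=(\operatorname{sgn}(G_{\mathbf n}+\sigma w_{\mathbf n}))_{\mathbf n\in\mathbb Z^2}$ with $\sigma>0$. Then*
$$\mathbb E\big|\mathbb E[G_{\mathbf 0}\mid\mathbf z^\infty]-G_{\mathbf 0}\big|^2\le C\sigma^2.$$

*Proof.* For any matrix $\mathbf A$, put $\mathcal B(\mathbf A)=\frac{\sigma^2}2\mathbb E\operatorname{tr}(\mathbf{AQ}^{-1}\mathbf A^\top)$, with $\mathbf x$ standard Gaussian. By Theorem 1, this bounds the optimal mean squared error in estimating $\mathbf{Ax}$. It depends only on $\mathbf{AA}^*$, because it is unchanged by appending zero columns or multiplying on the right by a unitary matrix.

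Let $\boldsymbol\Sigma_1=\mathbf{AA}^*$ for the two-dimensional Fourier matrix. Let $\boldsymbol\Sigma_2$ be the covariance matrix of $G$ on the $M_1\times M_2$ rectangle, and put $\mathbf A_i=\boldsymbol\Sigma_i^{1/2}$. These matrices have unit rows and bounded operator norms. By (3.1), $\mathcal B(\mathbf A_1)\le Cm(\sigma^2+1/d)$. By stationarity, the error in the proposition is at most $\mathcal B(\mathbf A_2)/m$. It therefore suffices to show that $\mathcal B(\mathbf A_1)-\mathcal B(\mathbf A_2)=o(m)$ as $N\to\infty$ with $\sigma$ fixed.

At each fixed lag $\mathbf n$, the entries of $\boldsymbol\Sigma_1$ tend to $K(\mathbf n)$. Moreover,
$$m^{-1}\|\boldsymbol\Sigma_1\|_{S_2}^2=m/d\to r_1r_2=\sum_{\mathbf n}|K(\mathbf n)|^2.$$
So finitely many lags carry all but an arbitrarily small fraction of both squared norms, and $\|\boldsymbol\Sigma_1-\boldsymbol\Sigma_2\|_{S_2}^2=o(m)$. The Powers–Størmer inequality [19] gives
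$$\|\mathbf A_1-\mathbf A_2\|_{S_2}^2\le\|\boldsymbol\Sigma_1-\boldsymbol\Sigma_2\|_{S_1}=o(m).$$

Use the same $\mathbf x$ and $\mathbf w$ in both models. We have $|\operatorname{sgn}y-\operatorname{sgn}y'|^2\le4|y-y'|/|y|$, and $\mathbb E|v+\sigma w|^{-1}\le C/\sigma$ for every $v\in\mathbb C$. Hence $\mathbb E\|\mathbf z_1-\mathbf z_2\|^2=o(m)$, and so $\mathbb E\|\mathcal E_1-\mathcal E_2\|_{S_2}^2=o(m)$. Finally, by the resolvent identity, the two traces differ by at most
$$C_\sigma\sqrt m\,\big(\|\mathbf A_1-\mathbf A_2\|_{S_2}+\|\mathcal E_1-\mathcal E_2\|_{S_2}\big).\qquad∎$$

## 4 Reconstruction of stationary images

By a *stationary image* we mean a real or complex random field of the form
$$X_{\mathbf k}=f\big((\xi_{\mathbf k+\mathbf n})_{\mathbf n\in\mathbb Z^D}\big),\qquad\mathbb EX_{\mathbf 0}=0,\qquad0<\mathbb E|X_{\mathbf 0}|^2<\infty,$$
where the $\xi_{\mathbf n}$ are i.i.d. and $f$ is measurable. The signal is $\mathbf x=(X_{\mathbf k})_{\mathbf k\in B}$.

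After centering, this class includes i.i.d. pixels of any law with finite variance, all stationary real Gaussian fields with a spectral density, and the binary images obtained by thresholding such fields. Lemma 7 shows that every stationary image has a spectral density $S\in L^1([0,1]^D)$, defined by
$$\mathbb EX_{\mathbf k}\overline{X_{\mathbf 0}}=\int e(-\mathbf k\cdot\boldsymbol\omega)S(\boldsymbol\omega)\,d\boldsymbol\omega.$$

A *filter* is a bounded measurable function $\Phi$ of the phases in a finite window $W\subset\mathbb Z^2$ containing $\mathbf 0$. When $D>2$, the window lies in the first two coordinates. A filter defines the estimator
$$\hat y_{\mathbf j}=\sigma\,\Phi\big((z_{\mathbf j+\mathbf n})_{\mathbf n\in W}\big),\qquad\hat{\mathbf x}_\Phi=\frac dm\mathbf A^*\hat{\mathbf y}.\tag{4.1}$$
This takes $m$ evaluations of $\Phi$ and one fast Fourier transform. The noise level enters only as a global positive factor.

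**Theorem 4.** *Assume (1.3). There are a constant $C$ and filters $\Phi_1,\Phi_2,\dots$, all depending only on $r_1$ and $r_2$, with the following property. For every stationary image, every $\sigma>0$ and all sufficiently large $n$,*
$$\limsup_{N\to\infty}\frac1d\,\mathbb E\|\hat{\mathbf x}_{\Phi_n}-\mathbf x\|^2\le C\int_{[0,1]^D}\min\{S(\boldsymbol\omega),\sigma^2\}\,d\boldsymbol\omega.$$

**Remark 1.** Let $r=\prod_ir_i$. By Szegő's theorem, the Wiener filter applied to the complete data has limiting error $\int S\sigma^2/(\sigma^2+rS)$, with $2r$ in place of $r$ for real images. This is at least $(1+2r)^{-1}\int\min\{S,\sigma^2\}$. For real or circular Gaussian images no estimator improves on the Wiener filter. Theorem 4 is therefore optimal up to a constant for every spectrum and every noise level.

We need two lemmas. For $a\ge0$, put
$$\operatorname{err}(\Phi,a)=\mathbb E\big|\Phi(\operatorname{sgn}(aG+w))-aG_{\mathbf 0}\big|^2.$$
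This equals $\mathbb E\psi(aG|_W)$, where
$$\psi(\mathbf v)=\mathbb E_{\mathbf w}\big|\Phi(\operatorname{sgn}(\mathbf v+\mathbf w))-v_{\mathbf 0}\big|^2.$$
The Gaussian noise makes $\psi$ continuous, and $\psi(\mathbf v)\le C_\Phi(1+|v_{\mathbf 0}|^2)$. In particular, $\operatorname{err}(\Phi,a)$ is continuous in $a$.

**Lemma 6.** *For each $n\ge1$ there is a filter $\Phi_n$ such that, for all $a\ge0$,*
$$\operatorname{err}(\Phi_n,a)\le C\min\{1,a^2\}+a^2\,\mathbb 1\{a>n\}+(1+a^2)/n.$$

*Proof.* For a suitable $C_1$, every $a>0$ admits a filter with $\operatorname{err}(\Phi,a)<C_1\min\{1,a^2\}$. For $a\le1$, take $\Phi=0$. For $a>1$, use Proposition 1 with $\sigma=1/a$, martingale convergence and truncation. By continuity, the same filter satisfies the inequality in a neighborhood of $a$.

Next we estimate $a$ from the phases. Circular jointly Gaussian variables $y,y'$ with unit variances and correlation $\varrho$ satisfy [7]
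$$\mathbb E\operatorname{sgn}(y)\overline{\operatorname{sgn}(y')}=\varrho\int_0^{\pi/2}\frac{\cos^2u}{\sqrt{1-|\varrho|^2\sin^2u}}\,du.$$
For horizontal neighbors, $\varrho=K(1,0)\,a^2/(1+a^2)$, and $0<|K(1,0)|<1$. Thus $\chi(a)=|\mathbb Ez_{1,0}\bar z_{0,0}|$ is continuous and strictly increasing. Let
$$\hat\chi=\Big|\frac1L\sum_{j=0}^{L-1}z_{j+1,0}\,\bar z_{j,0}\Big|.$$
The normalized Gaussian pair behind each summand is nondegenerate uniformly in $a$, and $K(j,0)\to0$. By (F3), the covariance of two summands tends to zero with their distance, uniformly in $a$. Hence $\hat\chi-\chi(a)\to0$ in probability as $L\to\infty$, uniformly in $a$.

Divide $J=[\chi(1/2),\chi(n+1)]$ into intervals $J_i$ of equal length $\delta$. By compactness, for small $\delta$ each $J_i$ has a filter $\Psi_i$ with
$$\operatorname{err}(\Psi_i,a)\le C_1\min\{1,a^2\}\qquad\text{whenever }\operatorname{dist}(\chi(a),J_i)\le\delta.$$
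We also take $\delta$ smaller than the distance from $\chi([1,n])$ to the complement of $J$. Let $\Phi_n=\Psi_i$ if $\hat\chi\in J_i$, and let $\Phi_n=0$ if $\hat\chi\notin J$.

Fix $a$. On the event $|\hat\chi-\chi(a)|\le\delta$, at most four of the $\Psi_i$ can be selected, and the case $\hat\chi\notin J$ occurs only if $a\notin[1,n]$. This gives the first two terms of the bound. By Cauchy–Schwarz, the complementary event contributes at most
$$C\big(a^2+\max_i\|\Psi_i\|_\infty^2\big)\,\mathbb P\big(|\hat\chi-\chi(a)|>\delta\big)^{1/2}.$$
For large $L$ this is at most $(1+a^2)/n$ for all $a$. ∎

**Lemma 7.** *Every stationary image has a spectral density $S$. Let $\boldsymbol\omega$ be uniform on $[0,1)^D$ and independent of $X$ and $G$, and let $\mathbf j=(\lfloor M_i\omega_i\rfloor)_i$. For every finite window $W$,*
$$\mathbf v_N:=\big((\mathbf{Ax})_{\mathbf j+\mathbf n}\big)_{\mathbf n\in W}\longrightarrow\sqrt{S(\boldsymbol\omega)}\,G|_W\qquad\text{in distribution}.$$

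*Proof.* First suppose that $f$ is bounded and depends on finitely many variables. Then $S$ is a trigonometric polynomial. Fix $\boldsymbol\omega$ with $2\omega_1\notin\mathbb Z$. Summing over the finitely many lags with nonzero correlation gives
$$\mathbb E\,v_{N,\mathbf n}\overline{v_{N,\mathbf n'}}\to S(\boldsymbol\omega)K(\mathbf n-\mathbf n'),\qquad\mathbb E\,v_{N,\mathbf n}v_{N,\mathbf n'}\to0.$$
By finite dependence, the cumulants of order $p\ge3$ are $O(d^{1-p/2})$. This proves the convergence.

In general, approximate $f$ in $L^2$ by centered functions of this kind. For any two approximations $X',X''$, the triangle inequality for their transforms gives
$$\int\big|\sqrt{S'}-\sqrt{S''}\big|^2\le\mathbb E|X'_{\mathbf 0}-X''_{\mathbf 0}|^2.$$
The square roots therefore converge in $L^2$, and the square of their limit is the spectral density of $X$. Since $\mathbf j$ is uniform on $\Gamma$, Parseval's identity gives, for every $N$,
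$$\mathbb E\|\mathbf v_N-\mathbf v_N'\|^2=|W|\,\mathbb E|X_{\mathbf 0}-X'_{\mathbf 0}|^2.$$
Hence the convergence passes to $X$. ∎

*Proof of Theorem 4.* Let $\psi$ be the function associated with $\Phi_n$. Since $\mathbf A^*\mathbf A=(m/d)\mathbf I$,
$$\frac1d\,\mathbb E\|\hat{\mathbf x}_{\Phi_n}-\mathbf x\|^2\le\frac1m\,\mathbb E\|\hat{\mathbf y}-\mathbf{Ax}\|^2=\sigma^2\,\mathbb E\psi(\mathbf v_N/\sigma)$$
for large $N$. We have $\mathbb E|v_{N,\mathbf 0}|^2=\int S$ for every $N$, which is also the second moment of the limit in Lemma 7. Thus $|v_{N,\mathbf 0}|^2$ is uniformly integrable, and the right side tends to $\sigma^2\int\operatorname{err}(\Phi_n,\sqrt S/\sigma)$. By Lemma 6, this is at most
$$C\int\min\{S,\sigma^2\}+\int_{\{S>n^2\sigma^2\}}S+\frac1n\Big(\sigma^2+\int S\Big).$$
The last two terms tend to zero as $n\to\infty$, while the first is positive. ∎

## 5 Two lower bounds

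In this section $\mathbf x$ is standard Gaussian and $\hat{\mathbf x}$ is any measurable function of $\mathbf z$.

### 5.1 Measurement number

**Theorem 5.** *For every $\mathbf A\in\mathbb C^{m\times d}$ with unit rows,*
$$\frac1d\,\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2\ge(1+\pi/\sigma)^{-m/d}.$$
*In particular, if $m\le(2-\varepsilon)d$ and $\sigma\le1$, then the error is at least $c\sigma^{2-\varepsilon}$.*

*Proof.* The density (2.1) is at most $(1+2\sqrt\pi|v|/\sigma)/(2\pi)$, and $\mathbb E|(\mathbf{Ax})_j|=\sqrt\pi/2$. The phases are independent given $\mathbf x$, and their joint differential entropy is at most $m\log2\pi$. By Jensen's inequality, the mutual information of $\mathbf x$ and $\mathbf z$ is at most $m\log(1+\pi/\sigma)$. By the Gaussian rate–distortion bound, an error $\delta$ per pixel requires mutual information at least $d\log(1/\delta)$. ∎

### 5.2 One-dimensional signals

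In one dimension, a proportion of order $\sigma$ of the zeros of the transform lie within distance $\sigma$ of the real axis. Such a zero can slide between two sampling points with little effect on the data. The proof below makes this precise.

**Theorem 6.** *Let $D=1$, and let $\mathbf A$ be the matrix (1.2) with any ratio $r_1\ge1$. For all $N\ge2$ and $0<\sigma\le1$,*
$$\frac1N\,\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2\ge c\,\sigma.$$

*Proof.* Let $F(t)=N^{-1/2}\sum_kx_ke(kt/N)$, and define $\hat F$ from $\hat{\mathbf x}$ in the same way. The error is the mean of $\mathbb E|\hat F(t)-F(t)|^2$ over $t\in[0,N]$. At least half of these points are at distance at least $1/(4r_1+4)$ from the sampling points. Fix such a point $t_0$.

Let $\eta>0$ be a small constant and $J=[t_0,t_0+\eta]$. For $a\in J$, let $\mathbb P_a$ denote probability conditional on $|F(a)|\le\eta^3\sigma$.

*Step 1.* We show that, for $a,b\in J$, the laws of $\mathbf z$ under $\mathbb P_a$ and $\mathbb P_b$ are within $C\eta$ in total variation. Write
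$$F=F^a+F(a)D_a,\qquad D_a(t)=\frac1N\sum_{k<N}e(k(t-a)/N).$$
Then $F^a(a)=0$, and $F^a$ is independent of $F(a)$. The sum of $|D_a|^2$ over the sampling points is bounded. By (F3), replacing $F$ by $F^a$ changes the law of the data under $\mathbb P_a$ by at most $C\eta$.

Multiplication by
$$\lambda(t)=\frac{\sin(\pi(t-b)/N)}{\sin(\pi(t-a)/N)}$$
maps $\{f\in\mathcal P:f(a)=0\}$ bijectively onto $\{f\in\mathcal P:f(b)=0\}$. It satisfies $|\lambda(t)-1|\le C\eta/\operatorname{dist}(t-a,N\mathbb Z)$.

In the coordinates $f(a+j)$, $1\le j<N$, the law of $F^a$ is standard. The law of $F^b/\lambda$ has density proportional to
$$\exp\Big(-\sum_{j=1}^{N-1}\lambda(a+j)^2|f(a+j)|^2-|(\lambda f)(a)|^2\Big).$$
Here $|(\lambda f)(a)|^2\le\eta^2|f'(a)|^2\le C\eta^2\sum_j|f(a+j)|^2$. The quadratic form thus differs from the standard one by $C\eta$ in $S_2$ norm. By (F3), the laws of $\lambda F^a$ and $F^b$ are within $C\eta$.

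At the sampling points, $\lambda>0$ and $\sum(\lambda-1)^2\le C\eta^2$. Since
$$\operatorname{sgn}(\lambda F^a+\sigma w)=\operatorname{sgn}(F^a+\sigma w/\lambda),$$
one more application of (F3) completes this step.

*Step 2.* Let $\mathcal R_a$ be the event that $\eta^{1/4}\le|F'(a)|\le\eta^{-1/4}$ and $\sup_J|F''|\le\eta^{-1/4}$. The variance of $(F^a)'(a)$ is $\frac{\pi^2}3(1-N^{-2})$, and $\mathbb E_a\sup_J|F''|\le C$. Hence $\mathbb P_a(\mathcal R_a)\ge0.9$ for small $\eta$. On $\mathcal R_a$,
$$\tfrac12\eta^{1/4}|t-t'|\le|F(t)-F(t')|\le2\eta^{-1/4}|t-t'|\qquad(t,t'\in J).\tag{5.1}$$
Put $J_0=[t_0,t_0+\eta^3]$ and $J_1=[t_0+\eta/2,t_0+\eta]$. Under $\mathbb P_a$ and on $\mathcal R_a$, (5.1) gives $|F(t_0)|\le\eta^2$ if $a\in J_0$, and $|F(t_0)|\ge3\eta^2$ if $a\in J_1$.

Choose $i=0$ if $\mathbb P_{t_0}(|\hat F(t_0)|\ge2\eta^2)\ge1/2$, and $i=1$ otherwise. Let $\mathcal U$ be the event $|\hat F(t_0)-F(t_0)|\ge\eta^2$. By Step 1, for small $\eta$,
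$$\mathbb P_a(\mathcal U\cap\mathcal R_a)\ge0.3\qquad\text{for all }a\in J_i.$$

*Step 3.* For every realization, (5.1) shows that the set of $a\in J$ for which $\mathcal R_a$ holds and $|F(a)|\le\eta^3\sigma$ has length at most $\sigma$. Also $\mathbb P(|F(a)|\le\eta^3\sigma)\ge\eta^6\sigma^2/2$. By Fubini's theorem,
$$\sigma\,\mathbb P(\mathcal U)\ge\int_{J_i}\mathbb P\big(\mathcal U\cap\mathcal R_a\cap\{|F(a)|\le\eta^3\sigma\}\big)\,da\ge0.15\,\eta^9\sigma^2.$$
Therefore $\mathbb E|\hat F(t_0)-F(t_0)|^2\ge0.15\,\eta^{13}\sigma$. ∎

## 6 Comparison with previous works

### 6.1 Uniqueness conditions

The results of [4, 9, 10] concern exact data and give generic uniqueness in one dimension as well as in several. Theorems 4 and 6 show that noise separates the two cases. The threshold $m/d=2$, found in [4] for uniqueness with a generic matrix, is also the threshold for order-optimal accuracy with Fourier measurements. Theorem 6 agrees with the sensitivity observed in [6], although the noise there is added directly to the phase.

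### 6.2 Random matrices and magnitude data

Jacques and Feuillen [12] proved stable phase-only recovery for i.i.d. Gaussian matrices. Chen, Ng and Scarlett [5] obtained near-optimal bounds that also cover noise added before the phase is taken. Their guarantees hold for arbitrary, including sparse, signals, and rest on a restricted isometry property of the linearized system. A guarantee for all signals is impossible for the Fourier matrix because of symmetric signals [4]. In our setting the matrix is deterministic and the image is random.

For Fourier magnitude data, Barnett, Epstein, Greengard and Magland [1] identified convolutions of the image as the source of ill-conditioning. These correspond to the functions $\lambda F$ of Section 2. Zhang and Zhang [21] proved stability from magnitudes for sparse periodic signals.

### 6.3 Methods

The linear equations $\mathcal E\mathbf h=0$ go back to [10]. The $\bar\partial$ computation in Lemma 1 is the one used for corona problems [11]. Restoring lost samples from oversampling is classical [16], and Lemma 4 applies this idea to whole lines. The iteration of (F2) comes from [8]. Lemma 7 is a version of the central limit theorem for Fourier transforms [3, 18]. Lemma 6 uses noise to reveal a scale, as dithering does in one-bit sensing [13].

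## 7 Concluding remarks

For stationary images in two or more dimensions, slightly more than two noisy Fourier phases per pixel give the error of the Wiener filter up to a constant factor. Neither the ratio two nor the restriction on the dimension can be improved.

Several questions remain. The constant produced by our proof is very large, and its true size is unknown. Theorem 4 is asymptotic in the image size, and we give no bound on the window of $\Phi_n$. Finally, the proof uses twofold oversampling along one axis. We do not know whether equal ratios $r_i>2^{1/D}$ suffice.
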